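# A Square-Root Law for Communication in Nonconvex Federated and Decentralized Learning under Mean-Square Second-Order Heterogeneity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how often each part of a federation of $M$ clients must communicate to find an $\varepsilon$-stationary point of a nonconvex objective. We assume exact local gradients, an initial gap $\Delta$, and mean-square second-order heterogeneity $\delta$ relative to a reference loss known to a coordinator. Let $T=\delta\Delta/\varepsilon^2\ge2$. We give one method, with stateless clients, that contacts every group containing a fraction $p$ of the clients in $O(1+\sqrt p\,T)$ rounds in expectation. We prove a matching lower bound for every nonnegative weighted sum of these counts. It holds in high dimension, for randomized protocols with arbitrary messages and subexponentially many local queries. The method is never told the communication costs, yet it is optimal up to a universal constant for every aggregation hierarchy and every profile of synchronous response times.

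For peer-to-peer protocols on any connected graph, with the coordinator at a median node, we determine the total message cost within a factor $O(\log M)$ from the growth of the graph's balls. The upper estimate is tight on every tree. The lower estimate is tight on the two-dimensional torus, where a variant with longer messages attains $\Theta(M+\sqrt M\,T)$ messages, the same order as on the complete graph.

## 1 INTRODUCTION

Federated learning minimizes an average of losses held by $M\ge2$ clients,

$$f(\mathbf w)=\frac1M\sum_{m=1}^M f_m(\mathbf w),\qquad \mathbf w\in\mathbb R^d .$$

Under second-order heterogeneity $\delta$, the SABER method of Mishchenko et al. (2024) finds an $\varepsilon$-stationary point with $O(M+\sqrt M\,T)$ client contacts.

The number of contacts is only one of the costs in a real system. A regional link is paid for whenever any client behind it participates. A synchronous round lasts as long as its slowest member. In a mesh network, reaching a single random client already takes about $\sqrt M$ hops.

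These costs appear to conflict. With cohort size $b$ and full-gradient probability $q$, a SABER-type analysis gives order $T(1+1/\sqrt{bq})$ iterations. Small cohorts therefore need many rounds, while large cohorts repeatedly involve small, expensive groups. On a two-dimensional mesh an iteration costs about $\sqrt{Mb}+qM$ messages, so no tuning brings this guarantee below order $M^{2/3}T$.

We show that the conflict can be avoided. Under the assumptions and protocol model of Section 3, our contributions are as follows.

- **One method for all groups.** Our method, RULER, contacts every group with population share $p$ in $O(1+\sqrt p\,T)$ expected rounds, with no logarithmic factor (Theorem 1).
- **A lower bound that adds across groups.** It covers arbitrary overlapping groups with arbitrary nonnegative weights (Theorem 2). Consequently, RULER is optimal for all costs made of fees on shared resources (Corollary 1).
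- **Message complexity of networks.** An explicit functional gives the total message cost within $O(\log M)$ on every graph, and within constants on every tree (Theorem 3).
- **Two dimensions suffice.** When messages may be long, the two-dimensional torus needs the same order of messages as the complete graph (Theorem 4). Hence both sides of Theorem 3 are sharp.

## 2 RELATED WORK

**Second-order heterogeneity.** Khaled & Jin (2023) and Lin et al. (2023) combine similarity with client sampling for convex problems. SABER treats nonconvex problems using the PAGE estimator (Li et al., 2021). We keep SABER's subproblem and descent argument and replace its estimator. The closest work on costs is Jiang et al. (2025), who price three client-selection strategies under essentially our assumption. Wang (2026) studies capped cohorts for strongly convex problems. Neither model prices arbitrary groups.

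**Hierarchies and networks.** Malinovsky et al. (2022) and Fang et al. (2024) give methods for hierarchical systems. Optimality results for decentralized learning typically measure rounds or time (Scaman et al., 2017; Lu & De Sa, 2021; Tyurin, 2026), whereas we count messages. A full gossip step uses at least $M-1$ messages. The variance-reduced random-walk guarantee of Even (2023) scales with the hitting time, which is also $\Omega(M)$. Our formula for trees is a branched transport cost with exponent $1/2$ (Gilbert, 1967; Xia, 2003).

**Techniques.** Nested reference points with growing batches are due to Zhou et al. (2018), who use first differences and lose logarithmic factors. We use second differences and a discrete square-function estimate of a kind familiar in harmonic analysis (Dorronsoro, 1985). Our lower bound alternates a chain across a cut, following Arjevani & Shamir (2015) and Patel et al. (2022). The gated chain with hidden directions follows Carmon et al. (2020) and Peng et al. (2026). The latter prove that $\sqrt M$ is necessary for individually smooth finite sums when every gradient query is charged.

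## 3 SETTING

All functions are differentiable, and $f(\mathbf w_0)-\inf f\le\Delta$. Throughout, $T\stackrel{\rm def}{=}\delta\Delta/\varepsilon^2\ge2$, and $c,C$ denote positive universal constants.

**Assumption 1.** The coordinator knows a function $f_0$ such that, for all $\mathbf w,\mathbf w'$,

$$\frac1M\sum_{m=1}^M\|\nabla(f_m-f_0)(\mathbf w)-\nabla(f_m-f_0)(\mathbf w')\|^2\le\delta^2\|\mathbf w-\mathbf w'\|^2. \tag{1}$$

The analysis of SABER uses heterogeneity in mean square for its estimator, and individually for the client that solves the subproblem. If both bounds hold with constant $\delta'$, then (1) holds with that client's loss as $f_0$ and $\delta=\sqrt2\,\delta'$. For $f_0=0$, condition (1) is mean-square smoothness.

**Protocols.** The parties are the clients and possibly a server. They share a random seed and act in synchronous steps. In a step, each client may adaptively query its own value and gradient. The parties then send messages of arbitrary content and length, which arrive before the next step. One designated party outputs $\hat{\mathbf w}$. Parties may remember everything.

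Each client makes at most $Q(d)=e^{o(d)}$ queries in total, whatever answers and messages it receives. A protocol is *correct* if $\mathbb P(\|\nabla f(\hat{\mathbf w})\|\le\varepsilon)\ge3/4$ for every dimension and every instance satisfying our assumptions.

For a group $U\subseteq[M]$, write $p_U=|U|/M$ and $\sigma_U=\sqrt{p_U(1-p_U)}$.

## 4 ALGORITHM AND THEORY

### 4.1 THE METHOD

For $\mathbf z\in(\mathbb R^d)^M$, let $\bar{\mathbf z}=\frac1M\sum_m\mathbf z_m$ and $\|\mathbf z\|_M^2=\frac1M\sum_m\|\mathbf z_m\|^2$. Put $\mathbf w_k=\mathbf w_0$ for $k<0$, and define

$$\mathbf u_k\stackrel{\rm def}{=}\big(\nabla f_m(\mathbf w_k)-\nabla f_0(\mathbf w_k)\big)_{m=1}^M,\qquad 
\mathbf D_{\ell,j}\stackrel{\rm def}{=}\mathbf u_{j2^\ell}-2\mathbf u_{(j-1)2^\ell}+\mathbf u_{(j-2)2^\ell}.$$

Given $k,\ell\ge0$, let $j=\lfloor k/2^\ell\rfloor$ and $r=(k\bmod 2^{\ell+1})/2^\ell$. Set $(a_{\ell,k},b_{\ell,k})=(r/2,0)$ for even $j$, and $(a_{\ell,k},b_{\ell,k})=(r,r/2)$ for odd $j$.

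**Algorithm 1 (RULER).** Contact all clients once to obtain $\bar{\mathbf u}_0$, and put $\mathbf d_{\ell,0}=0$. For $k=0,\dots,K-1$:

1. If $k\ge1$, then for each $\ell\ge0$ such that $2^\ell$ divides $k$, draw a cohort of $4^\ell$ clients uniformly with replacement. Let $\mathbf d_{\ell,k/2^\ell}$ be the average of their components of $\mathbf D_{\ell,k/2^\ell}$.
2. With $j=\lfloor k/2^\ell\rfloor$ in each term, set
$$\mathbf v_k=\nabla f_0(\mathbf w_k)+\bar{\mathbf u}_0+\sum_{\ell:\,2^\ell\le k}(a_{\ell,k}\mathbf d_{\ell,j}+b_{\ell,k}\mathbf d_{\ell,j-1}).$$
3. Let $\mathbf w_{k+1}$ minimize
$$\phi_k(\mathbf w)=f_0(\mathbf w)+\langle\mathbf v_k-\nabla f_0(\mathbf w_k),\mathbf w-\mathbf w_k\rangle+\tfrac1{2\eta}\|\mathbf w-\mathbf w_k\|^2,$$
with ties broken by a fixed measurable rule.

Output a uniformly random element of $\mathbf w_1,\dots,\mathbf w_K$.

Each cohort takes one round. A client in it receives three points, returns the second difference of its gradients, and stores nothing. A client drawn several times is contacted once and weighted accordingly. The coordinator subtracts the $f_0$ terms itself and keeps $O(\log K)$ vectors.

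### 4.2 CONVERGENCE

Let $\mathbf e_k=\mathbf v_k-\nabla f(\mathbf w_k)$. Our first lemma is a version of Lemmas 1 and 3 of Mishchenko et al. (2024).

**Lemma 1.** If $\eta\le\frac1{4\delta}$, then $\phi_k$ has a minimizer, and

$$f(\mathbf w_{k+1})\le f(\mathbf w_k)-\tfrac1{4\eta}\|\mathbf w_{k+1}-\mathbf w_k\|^2+2\eta\|\mathbf e_k\|^2,$$
$$\|\nabla f(\mathbf w_{k+1})\|\le\tfrac5{4\eta}\|\mathbf w_{k+1}-\mathbf w_k\|+\|\mathbf e_k\|.$$

The next identity shows that $\mathbf v_k$ would be exact without sampling.

**Lemma 2.** For $k\ge0$, with $j=\lfloor k/2^\ell\rfloor$ in each term,

$$\mathbf u_k=\mathbf u_0+\sum_{\ell:\,2^\ell\le k}(a_{\ell,k}\mathbf D_{\ell,j}+b_{\ell,k}\mathbf D_{\ell,j-1}).$$

First differences can be large at all scales at once, as they are for a linear sequence. Second differences cannot, which is why no logarithm appears in our bound.

**Lemma 3.** It holds that

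$$\sum_{\ell\ge0}2^{-\ell}\sum_{j:\,j2^\ell\le K}\|\mathbf D_{\ell,j}\|_M^2\le32\sum_{k=1}^K\|\mathbf u_k-\mathbf u_{k-1}\|_M^2.$$

**Theorem 1.** Under Assumption 1, RULER with $\eta=\frac1{48\delta}$ satisfies

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\mathbf w_k)\|^2\le\frac{1152\,\delta\Delta}{K}.$$

In particular, it is correct for $K=\lceil4608\,T\rceil$. For every group $U$, the expected number of rounds that involve a member of $U$ is at most $1+4\sqrt{p_U}\,K$.

### 4.3 OPTIMALITY

Let $N_U$ be the number of steps in which a message passes between a client in $U$ and a party outside $U$.

**Theorem 2.** Assign any weights $y_U\ge0$ to the nonempty proper subsets of $[M]$. For every correct protocol in the model of Section 3, there is an instance with $f_0=0$, in a suitable dimension, on which

$$\sum_U y_U\,\mathbb E[N_U]\ge c\sum_U y_U(1+\sigma_UT).$$

A *server-based* protocol proceeds in rounds. In each round the server, acting as coordinator, contacts a cohort and receives its replies. A *shared-resource cost* consists of nonempty groups $U_i$ and fees $c_i\ge0$. Fee $c_i$ is paid in every round whose cohort meets $U_i$.

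**Corollary 1 (square-root law).** For every shared-resource cost, the optimal worst-case expected cost of correct server-based protocols is

$$\Theta\Big(\sum_i c_i\big(1+\sqrt{p_{U_i}}\,T\big)\Big),$$

with universal constants. RULER attains it without knowing the groups or the fees.

The same method is therefore optimal in every row below.

| Cost of a round | Optimal total cost, up to constants |
|---|---|
| One unit | $T$ |
| Number of clients contacted | $M+\sqrt M\,T$ |
| Links used in a hierarchy, where link $e$ costs $c_e$ and serves a share $p_e$ | $\sum_e c_e(1+\sqrt{p_e}\,T)$ |
| Slowest response, with times $\tau_1\ge\dots\ge\tau_M$ | $\tau_1+\frac{T}{\sqrt M}\sum_i\frac{\tau_i}{\sqrt i}$ |

For the last row, take $U_i=\{1,\dots,i\}$ and $c_i=\tau_i-\tau_{i+1}$, with $\tau_{M+1}=0$, and sum by parts.

## 5 DECENTRALIZED NETWORKS

Now let the clients be the vertices of a connected graph $G$ with positive edge lengths $c_e$. Messages travel along edges, and each costs the length of its edge. The coordinator is a *median*, meaning a client with the smallest total distance to the others. Let $\mathrm{Comm}(G)$ be the optimal worst-case expected cost over all correct protocols, including fully peer-to-peer ones.

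Let $W$ be the length of a minimum spanning tree and $B(m,r)$ the closed ball of radius $r$ around $m$. Define

$$\gamma(G)\stackrel{\rm def}{=}\frac1M\sum_{m=1}^M\int_0^\infty\left(\sqrt{\frac{M}{|B(m,r)|}}-1\right)dr .$$

**Theorem 3.** For every such graph,

$$c\Big(W+\frac{\gamma(G)\,T}{\log M}\Big)\le\mathrm{Comm}(G)\le C\big(W+\gamma(G)\,T\big).$$

RULER attains the upper bound with $O(1)$ vectors per message. Moreover:

1. If $G$ is a tree, then $\mathrm{Comm}(G)=\Theta(W+\gamma(G)T)=\Theta\big(\sum_ec_e(1+\sigma_eT)\big)$. Here $\sigma_e=\sigma_U$ for either side $U$ of the edge $e$.
2. With unit lengths, $\mathrm{Comm}(G)\ge c(M+\sqrt M\,T)$. This order is tight if $|B(m,r)|\ge\min\{M,\beta(1+r)^\alpha\}$ for all $m,r$, with fixed $\alpha>2$ and $\beta>0$.
3. The cycle with unit lengths has $\mathrm{Comm}(G)=\Theta(MT)$.

Part 2 covers complete graphs, expanders, and tori of any fixed dimension at least three. Dimension two is critical, with $\gamma(G)=\Theta(\sqrt M\log M)$. There the logarithm can be removed by letting all levels of the estimator share the same routes.

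Identify the $M=n^2$ clients with the cells of the $n\times n$ grid on $\mathbb R^2/\mathbb Z^2$. A *random segment* has length one, a uniform midpoint, and an independent uniform direction. A *triple* consists of three independent random segments.

**Lemma 4.** For every integer $h\ge1$, there is an unbiased linear estimator of $\bar{\mathbf z}$ that reads only the cells met by $h$ independent triples and has variance at most $Ch^{-2}\|\mathbf z\|_M^2$. It is symmetric in the triples and is a sum of terms that each depend on at most three of them. Its coefficients are bounded by a function of $h$.

**Theorem 4.** On the $n\times n$ torus graph with unit lengths, $n\ge3$, and unrestricted message length, $\mathrm{Comm}(G)=\Theta(M+\sqrt M\,T)$.

## 6 CONCLUSION

Under Assumption 1, there is no trade-off among rounds, contacts, link usage in a hierarchy, and waiting for stragglers: one schedule is optimal for all of them.

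Our upper bounds use exact gradients and exact subproblem solutions. Our lower bounds concern the mean-square class, and we do not claim them for the smaller class in which every client obeys the heterogeneity bound individually. Theorems 3 and 4 show that $\gamma$ cannot give the message complexity of every graph within constants. Finding a quantity that does remains open.

## A THEORY

### A.1 PROOF OF LEMMA 1

*Proof.* Put $g=f-f_0$. By (1) and Jensen's inequality, $\nabla g$ is $\delta$-Lipschitz. Since $f_0\ge\inf f-g$ and $1/\eta>\delta$, the continuous function $\phi_k$ is coercive and has a minimizer.

Write $\mathbf s=\mathbf w_{k+1}-\mathbf w_k$. The inequality $\phi_k(\mathbf w_{k+1})\le\phi_k(\mathbf w_k)$ and the smoothness of $g$ give

$$f_0(\mathbf w_{k+1})-f_0(\mathbf w_k)\le-\langle\nabla g(\mathbf w_k)+\mathbf e_k,\mathbf s\rangle-\tfrac1{2\eta}\|\mathbf s\|^2,$$
$$g(\mathbf w_{k+1})-g(\mathbf w_k)\le\langle\nabla g(\mathbf w_k),\mathbf s\rangle+\tfrac1{8\eta}\|\mathbf s\|^2 .$$

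Adding these and using $-\langle\mathbf e_k,\mathbf s\rangle\le2\eta\|\mathbf e_k\|^2+\frac1{8\eta}\|\mathbf s\|^2$ proves the first claim. The equation $\nabla\phi_k(\mathbf w_{k+1})=0$ reads

$$\nabla f(\mathbf w_{k+1})=\nabla g(\mathbf w_{k+1})-\nabla g(\mathbf w_k)-\mathbf e_k-\mathbf s/\eta,$$

which proves the second. □

### A.2 PROOF OF LEMMA 2

*Proof.* Let $\mathbf G_{\ell,j}=\mathbf u_{j2^\ell}-\mathbf u_{(j-1)2^\ell}$, so that $\mathbf D_{\ell,j}=\mathbf G_{\ell,j}-\mathbf G_{\ell,j-1}$. For $j=\lfloor k/2^\ell\rfloor$, consider the affine function of time that agrees with $\mathbf u$ at $(j-1)2^\ell$ and $j2^\ell$. Let $\mathbf P_\ell$ be its value at time $k$. Then $\mathbf P_0=\mathbf u_k$, and $\mathbf P_\ell=\mathbf u_0$ when $2^\ell>k$.

The affine functions of levels $\ell$ and $\ell+1$ agree at time $k-r2^\ell$. Comparing their slopes gives

$$\mathbf P_\ell-\mathbf P_{\ell+1}=\begin{cases} r\big(\mathbf G_{\ell,j}-\frac12(\mathbf G_{\ell,j}+\mathbf G_{\ell,j-1})\big)=\frac r2\mathbf D_{\ell,j},& j\text{ even},\\[2pt] r\big(\mathbf G_{\ell,j}-\frac12(\mathbf G_{\ell,j-1}+\mathbf G_{\ell,j-2})\big)=r\mathbf D_{\ell,j}+\frac r2\mathbf D_{\ell,j-1},& j\text{ odd}.\end{cases}$$

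Summing over $\ell$ proves the identity. □

### A.3 PROOF OF LEMMA 3

*Proof.* Extend the sequence by $\mathbf u_k=\mathbf u_K$ for $k>K$. With sums over $j\in\mathbb Z$, define

$$E_\ell=2^{-\ell}\sum_j\|\mathbf G_{\ell,j}\|_M^2,\qquad H_\ell=2^{-\ell}\sum_j\|\mathbf D_{\ell,2j}\|_M^2,\qquad A_\ell=2^{-\ell}\sum_j\|\mathbf D_{\ell,j}\|_M^2 .$$

The vectors $\mathbf G_{\ell+1,j}$ and $\mathbf D_{\ell,2j}$ are the sum and the difference of $\mathbf G_{\ell,2j}$ and $\mathbf G_{\ell,2j-1}$. The parallelogram law gives $H_\ell=2(E_\ell-E_{\ell+1})$, so $\sum_\ell H_\ell\le2E_0$.

For odd indices, we use the identity $2\mathbf D_{\ell,2j-1}=\mathbf D_{\ell+1,j}-\mathbf D_{\ell,2j}-\mathbf D_{\ell,2j-2}$. Cauchy–Schwarz with weights $\frac23,\frac16,\frac16$ yields

$$\|\mathbf D_{\ell,2j-1}\|_M^2\le\tfrac38\|\mathbf D_{\ell+1,j}\|_M^2+\tfrac32\|\mathbf D_{\ell,2j}\|_M^2+\tfrac32\|\mathbf D_{\ell,2j-2}\|_M^2 .$$

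Hence $A_\ell\le4H_\ell+\frac34A_{\ell+1}$. The series $\sum_\ell A_\ell$ converges, because $A_\ell=2^{1-\ell}\|\mathbf u_K-\mathbf u_0\|_M^2$ for $2^\ell\ge K$. Summing and rearranging gives $\sum_\ell A_\ell\le16\sum_\ell H_\ell\le32E_0$. □

### A.4 PROOF OF THEOREM 1

*Proof.* The algorithm has finitely many outcomes, so all expectations are finite. Let $\boldsymbol\xi_{\ell,j}=\mathbf d_{\ell,j}-\bar{\mathbf D}_{\ell,j}$. Each cohort is drawn after $\mathbf D_{\ell,j}$ is determined. In the order of drawing, the errors are therefore martingale differences, and

$$\mathbb E\|\boldsymbol\xi_{\ell,j}\|^2\le4^{-\ell}\,\mathbb E\|\mathbf D_{\ell,j}\|_M^2 .$$

By Lemma 2, $\mathbf e_k$ is a combination of these orthogonal errors with deterministic coefficients. For odd $j$, the error $\boldsymbol\xi_{\ell,j}$ appears in at most $2^\ell$ iterations, with coefficient at most $2$. For even $j$, it appears in at most $2^{\ell+1}$ iterations, with coefficient at most $1$. With $X=\sum_{k<K}\mathbb E\|\mathbf w_{k+1}-\mathbf w_k\|^2$, we obtain

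$$\sum_{k<K}\mathbb E\|\mathbf e_k\|^2\le4\sum_\ell2^{-\ell}\sum_{j:\,j2^\ell\le K}\mathbb E\|\mathbf D_{\ell,j}\|_M^2\overset{\text{Lemma 3},\,(1)}{\le}128\,\delta^2X. \tag{2}$$

Our stepsize satisfies $256\,\eta^2\delta^2=\frac19$. Summing the first inequality of Lemma 1 gives $(\frac14-\frac19)X\le\eta\Delta$, that is, $X\le\frac{36}5\eta\Delta$. The second inequality gives

$$\sum_{k=1}^K\mathbb E\|\nabla f(\mathbf w_k)\|^2\overset{(2)}{\le}\Big(\frac{25}8+\frac19\Big)\frac X{\eta^2}\le\frac{24\Delta}\eta=1152\,\delta\Delta .$$

Correctness follows from Markov's inequality.

Level $\ell$ is used at most $K2^{-\ell}$ times, and its cohort meets $U$ with probability at most $\min\{1,4^\ell p_U\}$. Splitting the sum at $2^\ell=p_U^{-1/2}$ gives $\sum_\ell\min\{2^{-\ell},2^\ell p_U\}\le4\sqrt{p_U}$. The initial round adds one. □

### A.5 PROOF OF THEOREM 2

*Proof.* We take $\mathbf w_0=0$ and $f_0=0$. It suffices to bound the average cost over random instances.

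**Step 1: a chain for one cut.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_n$ be independent uniform unit vectors in $\mathbb R^{d_0}$. For $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$, put $s_0=1$ and

$$s_i=\frac{\langle\boldsymbol\theta_i,\mathbf x_i\rangle}{\sqrt{1+\|\mathbf x_i\|^2}},\qquad g_i(\mathbf x)=\psi(s_{i-1})(1+s_i).$$

We call $g_i$ link $i$. It is held by $S_i=U$ for odd $i$, and by $S_i=[M]\setminus U$ for even $i$. Define

$$F_m^U(\mathbf x)=\tfrac12\|\mathbf x\|^2-\sum_{i:\,m\in S_i}\frac M{|S_i|}g_i(\mathbf x),\qquad F^U=\frac1M\sum_mF_m^U=\tfrac12\|\mathbf x\|^2-\sum_ig_i .$$

Clearly $F^U(0)-\inf F^U\le2n$.

The functions $s_i$ and their first two derivatives are bounded independently of $d_0$. Hence $\|\nabla^2g_i\|\le\Lambda$ for a universal $\Lambda\ge1$. The links held by one client involve disjoint blocks. Thus $\nabla F_m^U$ has Lipschitz constant at most $2\Lambda/p_U$ for $m\in U$, and at most $2\Lambda/(1-p_U)$ otherwise. The root mean square of these bounds is $2\Lambda/\sigma_U$.

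We claim that

$$s_n<\tfrac14\quad\Longrightarrow\quad\|\nabla F^U(\mathbf x)\|\ge\tfrac14. \tag{3}$$

Take the first $i$ with $s=s_i<\frac14$. Put $R=\sqrt{1+\|\mathbf x_i\|^2}$ and $\boldsymbol\rho=\mathbf x_i/R$. Then

$$\nabla_iF^U=R\boldsymbol\rho-\frac\alpha R(\boldsymbol\theta_i-s\boldsymbol\rho),\qquad \alpha=1+\psi'(s)(1+s_{i+1})\ge1,$$

with $\alpha=1$ if $i=n$. Note that $\|\boldsymbol\theta_i-s\boldsymbol\rho\|=\|(I-\boldsymbol\rho\boldsymbol\rho^\top)\boldsymbol\theta_i\|\le1$. There are three cases.

- If $\|\mathbf x_i\|\le1$, then $s^2\le\frac12$ and $-\langle\boldsymbol\theta_i,\nabla_iF^U\rangle\ge(1-s^2)/\sqrt2-\sqrt2\max\{s,0\}\ge\frac14$.
- If $\|\mathbf x_i\|>1$ and $s\le0$, then $\alpha=1$ and $\|\nabla_iF^U\|\ge1-1/\sqrt2\ge\frac14$.
- If $\|\mathbf x_i\|>1$ and $s>0$, the component orthogonal to $\boldsymbol\theta_i$ has norm at least $R\sqrt{\|\boldsymbol\rho\|^2-s^2}\ge\sqrt{7/8}$.

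This proves (3).

**Step 2: combining the cuts.** Set

$$n_U=\Big\lfloor\frac{\sigma_UT}{128\Lambda}\Big\rfloor,\qquad Y=\sum_Uy_U(n_U-1)_+ .$$

If $Y=0$, go to Step 4. Otherwise put $\lambda_U=y_U(n_U-1)_+/Y$. Give each $U$ with $\lambda_U>0$ an independent chain of length $n_U$ on its own variables $\mathbf w^U$. Define

$$f_m(\mathbf w)=\sum_{U:\,\lambda_U>0}\frac{\varepsilon_U^2}{L_U}F_m^U\Big(\frac{L_U\mathbf w^U}{\varepsilon_U}\Big),\qquad L_U=\frac{\delta\sigma_U}{2\Lambda},\qquad\varepsilon_U^2=32\lambda_U\varepsilon^2 .$$

The chains use disjoint variables, so (1) holds by Step 1. The initial gap is at most

$$\sum_U\frac{2n_U\varepsilon_U^2}{L_U}=\sum_U\lambda_U\frac{128\Lambda n_U\varepsilon^2}{\delta\sigma_U}\le\Delta .$$

Call a chain *finished* if its $s_{n_U}$ is at least $\frac14$ at the rescaled output. By (3), an unfinished chain contributes at least $2\lambda_U\varepsilon^2$ to $\|\nabla f(\hat{\mathbf w})\|^2$. Whenever the protocol succeeds, the finished chains therefore have total $\lambda$-weight at least $\frac12$.

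**Step 3: finishing a chain requires crossings.** Fix a chain $U$, and place the server, if there is one, on the side outside $U$. Let $\mathcal S_i$ be the side containing $S_i$, defined by parity for all $i$.

A *point* is a query or the output. It is *$i$-active* if $s_i>\frac18$ in this chain. Let $t_i$ be the first step in which a party in $\mathcal S_i$ produces an $(i-1)$-active point, with $t_i=\infty$ if there is none.

Fix $i\le n_U$, and consider an auxiliary execution with the same seed and two changes:

- Links $i$ and $i+1$ (if present) of this chain are deleted.
- From the first step $\tilde t$ in which $\mathcal S_i$ produces an $(i-1)$-active point, all messages from $\mathcal S_i$ to the other side are dropped.

This execution is independent of $\boldsymbol\theta_i$ and has at most $MQ(d)+1$ points. By the spherical cap bound, the probability that one of them is $i$-active is at most $(MQ(d)+1)e^{-d_0/128}$. We have $d=d_0\sum_{U:\lambda_U>0}n_U$ and $Q(d)=e^{o(d)}$. For large $d_0$, a union bound shows that, with probability at least $\frac34$, this happens for no pair $(U,i)$. We work on that event.

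The value and gradient of link $i$ vanish at points that are not $(i-1)$-active. Those of link $i+1$ vanish at points that are not $i$-active. By induction, the real and auxiliary executions agree before step $\tilde t$, and $t_i=\tilde t$. In particular, no real point is $i$-active before step $t_i$.

Let $t'\ge t_i$ be the first step in which a real message leaves $\mathcal S_i$. The other side does not hold link $i$, and it receives nothing from $\mathcal S_i$ in steps $t_i,\dots,t'-1$ of either execution. Its points therefore agree in the two executions through step $t'$, and none is $i$-active. Consequently, if $t_{i+1}<\infty$, then $t_i\le t'<t_{i+1}$.

If the chain is finished, the output is $n_U$-active, so $t_{n_U}<\infty$. Each of the disjoint intervals $[t_i,t_{i+1})$ with $i<n_U$ then contains a crossing step, and $N_U\ge n_U-1$. With probability at least $\frac12$, the protocol succeeds and our event holds. Step 2 gives

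$$\sum_Uy_U\,\mathbb E[N_U]\ge Y/4. \tag{4}$$

**Step 4: every cut is crossed.** In dimension one, take

$$f_m(w)=\tfrac\delta2w^2-z_mw,\qquad z_m=2\varepsilon\chi+A(\zeta_m-\bar\zeta),$$

where $\chi$ is a uniform sign and the $\zeta_m$ are independent standard Gaussians. Condition (1) holds, and the gap is $2\varepsilon^2/\delta\le\Delta$. An $\varepsilon$-stationary point determines $\chi$.

Given $\chi$, any proper subset of the $z_m$ is Gaussian, with a nonsingular covariance proportional to $A^2$. For large $A$, no rule can therefore recover $\chi$ from such a subset with probability above $0.55$.

If $N_U=0$, the output equals the output obtained by dropping all messages across the cut. The latter depends only on the seed and on the data of one side. Hence $\mathbb P(N_U\ge1)\ge0.75-0.55$ for every $U$, and

$$\sum_Uy_U\,\mathbb E[N_U]\ge\tfrac15\sum_Uy_U. \tag{5}$$

Finally, $\sum_Uy_U\sigma_UT\le128\Lambda\,(Y+2\sum_Uy_U)$. The larger of the bounds (4) and (5) proves the theorem. □

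### A.6 PROOF OF COROLLARY 1

*Proof.* The upper bound follows from Theorem 1 by linearity of expectation. For the lower bound, choose $U_i'\subseteq U_i$ of size $\min\{|U_i|,\lfloor M/2\rfloor\}$. Then $\sigma_{U_i'}^2\ge\frac29p_{U_i}$. A round occupies two steps, so fee $c_i$ is paid at least $N_{U_i'}/2$ times. Apply Theorem 2 with $y_U=\sum_{i:\,U_i'=U}c_i$. □

### A.7 PROOF OF THEOREM 3

*Proof.* Let $X_1,X_2,\dots$ be independent uniform clients, and put

$$\rho_i=\mathbb E\,\mathrm{dist}(X_{i+1},\{X_1,\dots,X_i\})=\frac1M\sum_m\int_0^\infty\Big(1-\frac{|B(m,r)|}M\Big)^i dr .$$

We have $(1-x)^{-1/2}-1=\sum_{i\ge1}\binom{2i}i4^{-i}x^i$ and $\frac1{2\sqrt i}\le\binom{2i}i4^{-i}\le\frac1{\sqrt i}$. It follows that

$$\gamma(G)\le\sum_{i\ge1}\frac{\rho_i}{\sqrt i}\le2\gamma(G). \tag{6}$$

**Upper bound.** Connect the first member of a cohort to the coordinator, and each later member to its nearest predecessor, as in the greedy rule of Imase & Waxman (1991). Since the coordinator is a median, the first path has expected length at most $\rho_1$. A cohort of $b$ draws is thus joined to the coordinator by a tree of expected length at most $2\sum_{i\le b}\rho_i$.

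All parties can compute this tree from the shared seed. The three points travel down the tree, and the replies are summed on the way back. The expected cost of RULER is at most

$$2W+4K\sum_\ell2^{-\ell}\sum_{i\le4^\ell}\rho_i\le2W+8K\sum_i\frac{\rho_i}{\sqrt i}\overset{(6)}{\le}2W+16K\gamma(G).$$

**Comparison with trees.** Consider any weighted tree whose vertices include the clients and whose distances dominate those of $G$. Let $q_e$ be the smaller of the two client shares separated by its edge $e$.

The sum of the nearest-neighbor distances among $X_1,\dots,X_{i+1}$ is at most the length of a tour through them. A tour exists of length twice that of the subtree they span. That subtree contains $e$ with probability at most $\min\{1,(i+1)q_e\}$. By symmetry, $\rho_i\le2\sum_ec_e\min\{1/i,q_e\}$. Since $\sum_ii^{-1/2}\min\{1/i,q\}\le4\sqrt q$, inequality (6) gives

$$\gamma(G)\le8\sum_ec_e\sqrt{q_e}\le12\sum_ec_e\sigma_e. \tag{7}$$

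**Lower bounds.** Call weights $y_U$ *admissible* if, for each edge of $G$, the sets separating its endpoints have total weight at most its length. Every execution then costs at least $\sum_Uy_UN_U$. By Theorem 2,

$$\mathrm{Comm}(G)\ge c\sum_Uy_U(1+\sigma_UT). \tag{8}$$

To obtain the term $W$, keep only the edges of length at most $r$, and let $\kappa(r)$ be the number of components. For $U\ne[M]$, let $y_U$ be half the measure of the set of $r\ge0$ for which $U$ is a component. These weights are admissible. Kruskal's algorithm gives $\sum_Uy_U\ge\frac12\int_0^\infty(\kappa(r)-1)\,dr=W/2$.

For the other term, we use the theorem of Fakcharoenphol et al. (2004): every $M$-point metric embeds into a random weighted tree whose distances always dominate the original ones and exceed them by a factor of at most $C\log M$ in expectation. Label each tree edge that separates clients by the set of clients on one side. Let $y_U$ be the expected total length of the edges labelled $U$, divided by $C\log M$. These weights are admissible, and (7) gives $\sum_Uy_U\sigma_U\ge\gamma(G)/(12C\log M)$. Together with (8), this proves the general lower bound.

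For part 1, give each edge cut of the tree $G$ the weight $c_e$. Then (8), the upper bound, and (7) show that all three expressions have the same order.

For part 2, give each singleton the weight $\frac12$. Then $\sum_Uy_U=M/2$ and $\sum_Uy_U\sigma_U=\frac12\sqrt{M-1}$. Under the growth condition, $\gamma(G)\le\sqrt{M/\beta}\int_0^\infty(1+r)^{-\alpha/2}dr=O(\sqrt M)$.

For part 3, give each of the $M$ arcs of $\lfloor M/2\rfloor$ vertices the weight $\frac12$, which yields $\Omega(MT)$. Also, $\gamma(G)\le\sum_{r=0}^{\lfloor M/2\rfloor}\sqrt{M/(2r+1)}=O(M)$. □

### A.8 PROOF OF LEMMA 4

*Proof.* We approximate $\mathbf z$ twice and then sample the residual. Iterated control variates of this kind are classical in Monte Carlo approximation; see Krieg (2019).

View $\mathbf z$ as a piecewise constant function on the torus, so that $\|\mathbf z\|_{L^2}=\|\mathbf z\|_M$. For $\omega\in\mathbb Z^2$, write $[\omega]=1+|\omega|$. Let $\nu$ be the uniform probability measure on a random segment. For a segment with direction $\theta$, we have $|\hat\nu(\omega)|\le\min\{1,1/(\pi|\langle\omega,\theta\rangle|)\}$. Averaging over $\theta$ gives $\mathbb E|\hat\nu(\omega)|^2\le C/[\omega]$.

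For any bounded measurable $\mathbf y$, the integral $\int\mathbf y\,d\nu$ is unbiased for $\int\mathbf y\,dx$. Parseval's identity in the midpoint gives

$$\mathbb E\Big\|\int\mathbf y\,d\nu\Big\|^2\le C\sum_\omega\frac{\|\hat{\mathbf y}(\omega)\|^2}{[\omega]}. \tag{9}$$

For $i=1,2,3$, let $\mu_i$ be the average of the measures on the $i$-th segments of the $h$ triples. Let $\Pi$ be the Fourier projection onto $|\omega|\le h$, and put $\mathcal R_i\mathbf y=\mathbf y-\Pi(\mathbf y\mu_i)$. The estimator is

$$\int(\mathbf z-\mathcal R_2\mathcal R_1\mathbf z)\,dx+\int\mathcal R_2\mathcal R_1\mathbf z\,d\mu_3 .$$

The function $\mathbf z-\mathcal R_2\mathcal R_1\mathbf z$ is a trigonometric polynomial determined by the values of $\mathbf z$ on the segments. The estimator therefore reads only those values. It is unbiased conditionally on $\mu_1,\mu_2$. It is affine in each $\mu_i$, and $\Pi$ has a kernel bounded by $O(h^2)$. This gives the structural claims of the lemma.

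Define $\mathcal N_s(\mathbf y)=\sum_\omega(h/[\omega])^s\|\hat{\mathbf y}(\omega)\|^2$. By (9), the variance is at most $Ch^{-2}\,\mathbb E\,\mathcal N_1(\mathcal R_2\mathcal R_1\mathbf z)$. Since $\mathcal N_0(\mathbf z)=\|\mathbf z\|_M^2$, it suffices to prove that, for fixed $\mathbf y$,

$$\mathbb E\,\mathcal N_s(\mathcal R_i\mathbf y)\le C\,\mathcal N_{s-1/2}(\mathbf y),\qquad s\in\{\tfrac12,1\}. \tag{10}$$

The coefficients with $|\omega|>h$ are unchanged by $\mathcal R_i$ and contribute at most $\mathcal N_{s-1/2}(\mathbf y)$. For $|\omega|\le h$, the coefficient is an average of $h$ independent centered terms. Applying (9) to $\mathbf y(x)e^{-2\pi\mathrm i\langle\omega,x\rangle}$ gives

$$\mathbb E\|\widehat{\mathcal R_i\mathbf y}(\omega)\|^2\le\frac Ch\sum_\zeta\frac{\|\hat{\mathbf y}(\zeta)\|^2}{[\omega-\zeta]} .$$

Since $\max\{[\omega],[\omega-\zeta]\}\ge[\zeta]/2$, both values of $s$ satisfy

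$$[\omega]^{-s}[\omega-\zeta]^{-1}\le(2/[\zeta])^{s-1/2}\big([\omega]^{-3/2}+[\omega-\zeta]^{-3/2}\big).$$

The sum of $[\cdot]^{-3/2}$ over any $O(h^2)$ distinct lattice points is $O(\sqrt h)$. The low frequencies therefore contribute at most $C(h/[\zeta])^{s-1/2}\|\hat{\mathbf y}(\zeta)\|^2$ for each $\zeta$. This proves (10). □

### A.9 PROOF OF THEOREM 4

*Proof.* The lower bound is part 2 of Theorem 3. For the upper bound, we change steps 1 and 2 of RULER.

**Sampling.** In each iteration $k\ge1$, draw one new triple. Every client whose cell it meets supplies its component of $\mathbf D_{\ell,\lfloor k/2^\ell\rfloor}$ for all $\ell$ with $2^\ell\le k$. Almost surely, a segment meets a connected set of $O(n)$ cells, and the coordinator reaches this set in $O(n)$ hops. An iteration thus costs $O(\sqrt M)$ messages. The initial round costs $O(M)$.

Define $\mathbf d_{\ell,j}$ by Lemma 4 with $h=2^\ell$, using the triples of the window $I_{\ell,j}=[j2^\ell,(j+1)2^\ell)$. For $j\le0$, put $\mathbf d_{\ell,j}=0$. The vector $\mathbf D_{\ell,j}$ is determined before the triples of its window are drawn. Hence $\boldsymbol\xi_{\ell,j}=\mathbf d_{\ell,j}-\bar{\mathbf D}_{\ell,j}$ has conditional mean zero and conditional variance at most $C4^{-\ell}\|\mathbf D_{\ell,j}\|_M^2$.

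**Reconstruction.** In iteration $k$, the estimates with $j\le j_\ell\stackrel{\rm def}{=}\lfloor(k+1)/2^\ell\rfloor-1$ are complete. Let $\mathbf P_\ell$ be the value at time $k$ of the affine function that agrees with $\mathbf u$ at $(j_\ell-1)2^\ell$ and $j_\ell2^\ell$. Again $\mathbf P_0=\mathbf u_k$, and $\mathbf P_\ell=\mathbf u_0$ for large $\ell$.

We have $2j_{\ell+1}\in\{j_\ell-1,j_\ell-2\}$ and $0\le k-j_\ell2^\ell<2^{\ell+1}$. So $\mathbf P_\ell-\mathbf P_{\ell+1}$ is a combination of the five vectors $\mathbf u_{j2^\ell}$ with $j_\ell-4\le j\le j_\ell$, with deterministic $O(1)$ coefficients. This combination vanishes on affine sequences. It is therefore a combination of $\mathbf D_{\ell,j_\ell},\mathbf D_{\ell,j_\ell-1},\mathbf D_{\ell,j_\ell-2}$, again with deterministic $O(1)$ coefficients.

Define $\mathbf v_k$ as in step 2, with these coefficients applied to the estimates $\mathbf d_{\ell,j}$. The coefficient bound in Lemma 4, together with Lemma 1 and $\inf f>-\infty$, shows by induction that each iterate is a bounded random variable.

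**Correlations.** Errors with disjoint windows are orthogonal. Two distinct intersecting windows are nested. Consider errors $\boldsymbol\xi,\boldsymbol\xi'$ with windows $I\supset I'=\{t+1,\dots,t'\}$ and levels $\ell>\ell'$. Let $\mathcal F_k$ be generated by the triples up to iteration $k$. Since $\boldsymbol\xi'$ is $\mathcal F_{t'}$-measurable and centered given $\mathcal F_t$,

$$\mathbb E\langle\boldsymbol\xi,\boldsymbol\xi'\rangle=\mathbb E\big\langle\mathbb E[\boldsymbol\xi\mid\mathcal F_{t'}]-\mathbb E[\boldsymbol\xi\mid\mathcal F_t],\ \boldsymbol\xi'\big\rangle .$$

Condition on the history before $I$. By Lemma 4, the orthogonal decomposition of Hoeffding (1948) has the form $\boldsymbol\xi=\sum_J\boldsymbol\xi_J$, over sets $J\subseteq I$ with $1\le|J|\le3$. By symmetry, the second moment of $\boldsymbol\xi_J$ depends only on $|J|$.

The difference of conditional expectations above keeps exactly the terms with $\max J\in I'$. These form a fraction at most $3|I'|/|I|$ of the sets of each size. Cauchy–Schwarz gives

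$$|\mathbb E\langle\boldsymbol\xi,\boldsymbol\xi'\rangle|\le\sqrt3\cdot2^{-(\ell-\ell')/2}\sqrt{\mathbb E\|\boldsymbol\xi\|^2\,\mathbb E\|\boldsymbol\xi'\|^2}.$$

The error $\mathbf e_k$ contains at most three terms per level, and these correlation bounds are summable over levels. Hence $\mathbb E\|\mathbf e_k\|^2$ is at most $C$ times the sum of $\mathbb E\|\boldsymbol\xi_{\ell,j}\|^2$ over its terms. Each $\boldsymbol\xi_{\ell,j}$ is used in at most $3\cdot2^\ell$ iterations. Lemma 3 now yields (2) with a universal constant in place of $128$.

The convergence argument of Theorem 1 then applies with $\eta=c/\delta$. So $O(T)$ iterations suffice, for a total of $O(M+\sqrt M\,T)$ messages. □
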